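# A Midpoint Proof of Linear Convergence for Semi-Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the linear convergence theorem for Semi-Stochastic Gradient Descent (S2GD) in Konečný's thesis, with the same assumptions, parameter range and rate. The usual proof splits the gradient estimator at the minimizer and bounds the two pieces separately. We replace this step by one application of convexity, at a midpoint that is the same for all component functions. The same argument proves the main theorem of the thesis on Semi-Stochastic Coordinate Descent (S2CD).

## 1 Introduction

Training a model on $n$ examples often amounts to solving

$$
\min_{w\in\mathbb R^d} P(w),\qquad P(w)=\frac1n\sum_{i=1}^n f_i(w). \tag{1}
$$

The thesis of Konečný [1] studies several methods for this problem. We take as its main theorem the linear convergence of S2GD [1, Theorem 4], obtained jointly with Richtárik [2]. All the other complexity bounds for S2GD in [1] are derived from it.

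### 1.1 Motivation

S2GD stores a point $w$ and the full gradient $g=\nabla P(w)$. From the current point $y$, it steps against the direction

$$
G=\nabla f_i(y)-\nabla f_i(w)+g,
$$

where $i$ is random. The central task in the analysis is to bound $\mathbb E\|G\|^2$ by the suboptimality of $y$ and $w$. The standard argument has four steps.

1. Add and subtract $\nabla f_i(w^*)$, where $w^*$ minimizes $P$.
2. Separate the two pieces using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.
3. Recognize one piece as a variance, and expand it.
4. Apply a co-coercivity lemma to each piece.

The splitting is unnecessary. The vector $G$ is the gradient at $y$ of a convex function $F_i$, and all the $F_i$ have the same gradient at $w$. This lets us bound $\|G\|^2$ by values of $F_i$ at three points that do not depend on $i$. Averaging then replaces $F_i$ by $P$.

### 1.2 Brief literature review

The four-step argument is due to Johnson and Zhang [3], who introduced it for SVRG. They also observed that the inner loop is ordinary stochastic gradient descent on the functions $F_i$. The geometric weights and the constant $L-\mu$ in the rate come from [2]. We keep the distance recursion and its summation from these two papers.

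The splitting at $w^*$ also underlies Bubeck's textbook proof [4], the dissipativity analysis [5], the arbitrary sampling analysis [6] and the estimate sequence analysis [7]. The shortest self-contained account we know is Lodhi's note [8]. It follows the same four steps and covers only uniform weights, with $L$ in place of $L-\mu$. Allen-Zhu [9] bounds the variance without reference to $w^*$, but his bound has an extra inner product, which his algorithm cancels with a momentum term.

The closest relative of our lemma is the classical inequality

$$
\|\nabla f(y)-\nabla f(w)\|^2\le 4L\left[f(y)+f(w)-2f\!\left(\tfrac{y+w}2\right)\right]
$$

for convex $L$-smooth $f$ [10, Theorem 2.1.5]. It controls $G-g$, so using it to bound $G$ leaves a cross term. Our observation is that moving the midpoint by $-g/(2L)$ removes this term and gives exactly the constants of [1]. To our knowledge, this route to the theorem is new. No cited result is used in our proofs.

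### 1.3 Outline

Section 2 states the assumptions and the algorithm. Section 3 compares our argument with the earlier ones. Section 4 proves the main theorem, and Section 5 treats S2CD.

## 2 Semi-Stochastic Gradient Descent

**Assumption 1.** Each $f_i$ is convex, differentiable and $L$-smooth: for all $x,u\in\mathbb R^d$,

$$
f_i(x+u)\le f_i(x)+\langle\nabla f_i(x),u\rangle+\tfrac L2\|u\|^2 .
$$

**Assumption 2.** For some $\mu>0$ and all $x,z\in\mathbb R^d$,

$$
P(z)\ge P(x)+\langle\nabla P(x),z-x\rangle+\tfrac\mu2\|z-x\|^2 .
$$

Together these imply $\mu\le L$. Write $\delta(x)=P(x)-P(w^*)$. Setting $z=w^*$ in Assumption 2 gives

$$
\langle\nabla P(x),x-w^*\rangle\ge\delta(x)+\tfrac\mu2\|x-w^*\|^2. \tag{2}
$$

Setting $x=w^*$ instead, or minimizing both sides over $z$, gives the two halves of

$$
\tfrac\mu2\|x-w^*\|^2\le\delta(x)\le\tfrac1{2\mu}\|\nabla P(x)\|^2. \tag{3}
$$

The method has a stepsize $h$, a maximal epoch length $m$ and a parameter $\nu\in[0,\mu]$. Let

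$$
\rho=1-\nu h,\qquad \beta=\sum_{t=1}^m\rho^{m-t}.
$$

> **Algorithm 1 (S2GD [1, 2]).** For $k=0,1,2,\dots$, with all random draws independent:
>
> 1. Set $y_0=w=w^k$ and $g=\nabla P(w)$.
> 2. Draw $T\in\{1,\dots,m\}$ with $\mathbb P(T=t)=\rho^{m-t}/\beta$.
> 3. For $t=0,\dots,T-1$, draw $i_t$ uniformly from $\{1,\dots,n\}$ and set
> $$G_t=\nabla f_{i_t}(y_t)-\nabla f_{i_t}(w)+g,\qquad y_{t+1}=y_t-hG_t.$$
> 4. Set $w^{k+1}=y_T$.

## 3 Summary of Results

1. **A proof without splitting.** The known proof has three stages: a lemma on smooth convex functions, a decomposition of the estimator, and a distance recursion. We change the lemma, keeping its proof to one display, and the second stage disappears. Table 1 lists what remains.

2. **The algorithm as stated.** The algorithm in [1] returns $y_T$, while the proof there treats the output as $y_{T-1}$. We obtain the stated rate for both.

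3. **Coordinate steps.** The same lemma replaces the five-step second moment estimate for S2CD [1, Section 3.4], along with the coordinate co-coercivity lemma on which that estimate rests.

| Ingredient | Proofs in [1, 2, 3, 8] | Section 4 |
|---|---|---|
| Lemma on smooth convex functions | applied twice | applied once |
| Component gradients $\nabla f_i(w^*)$ | used | not used |
| Bound on the squared norm of a sum | used | not used |
| Variance identity | used | not used |
| Distance recursion and summation | used | used |

*Table 1: Ingredients of the convergence proof.*

## 4 Complexity Analysis: Strongly Convex Loss

We begin with a deterministic inequality for a single function.

**Lemma 3 (Midpoint inequality).** *Let $F$ be convex and $L$-smooth, and let $y,w\in\mathbb R^d$. Put $G=\nabla F(y)$, $g=\nabla F(w)$ and $z=\frac12(y+w-g/L)$. Then*

$$
\|G\|^2+2\|g\|^2\le4L\,[F(y)+F(w)-2F(z)].
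$$

*Proof.* For every $u$, the point $z$ is the midpoint of $y-u$ and $w+u-g/L$. By convexity and then smoothness,

$$
\begin{aligned}
2F(z)&\le F(y-u)+F(w+u-g/L)\\
&\le F(y)-\langle G,u\rangle+\tfrac L2\|u\|^2+F(w)+\langle g,u-g/L\rangle+\tfrac L2\|u-g/L\|^2\\
&=F(y)+F(w)-\langle G,u\rangle+L\|u\|^2-\tfrac1{2L}\|g\|^2 .
\end{aligned}
$$

Take $u=G/(2L)$. ∎

**Theorem 4 ([1, Theorem 4]).** *Suppose that Assumptions 1 and 2 hold, that $0\le\nu\le\mu$ and $0<h<\frac1{2L}$, and that*

$$
c=\underbrace{\frac{(1-\nu h)^m}{\beta\mu h(1-2Lh)}}_{c_1}+\underbrace{\frac{2(L-\mu)h}{1-2Lh}}_{c_2}<1 .
$$

*Then the iterates of Algorithm 1 satisfy, for all $k\ge0$,*

$$
\mathbb E\left[P(w^k)-P(w^*)\right]\le c^k\left(P(w^0)-P(w^*)\right).
$$

*Proof.* Condition on $w=w^k$. Let the inner loop continue beyond $T$, so that the sequence $(y_t)$ is independent of $T$. Put $r_t=\mathbb E\|y_t-w^*\|^2$ and $\delta_t=\mathbb E\,\delta(y_t)$.

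The functions

$$
F_i(x)=f_i(x)+\langle g-\nabla f_i(w),x\rangle
$$

are convex and $L$-smooth, their average is $P$, and $G_t=\nabla F_{i_t}(y_t)$. Since $\nabla F_i(w)=g$ for every $i$, Lemma 3 with $y=y_t$ uses *the same point $z$ for every $i$*. Averaging over $i$, and using $P(z)\ge P(w^*)$ and (3), we get

$$
\mathbb E\|G_t\|^2\le4L(\delta_t+\delta_0)-2\|g\|^2\le4L\delta_t+4(L-\mu)\delta_0. \tag{4}
$$

Given $y_t$, the mean of $G_t$ is $\nabla P(y_t)$. Expand $\|y_t-hG_t-w^*\|^2$ and apply (2) with $\nu\le\mu$, followed by (4):

$$
r_{t+1}\le\rho r_t-2h\delta_t+h^2\,\mathbb E\|G_t\|^2\le\rho r_t-2h(1-2Lh)(\delta_t-c_2\delta_0). \tag{5}
$$

Since $c_2<1$, the case $t=0$ and (3) give $r_1\le r_0\le2\delta_0/\mu$. Multiply (5) by $\rho^{m-t}$ and sum over $t=1,\dots,m$. The distances telescope, and the law of $T$ gives

$$
2h(1-2Lh)\,\beta\,\big(\mathbb E\,\delta(y_T)-c_2\delta_0\big)\le\rho^mr_1-r_{m+1}\le\frac{2\rho^m}{\mu}\,\delta_0. \tag{6}
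$$

Thus $\mathbb E[\delta(w^{k+1})\mid w^k]\le(c_1+c_2)\,\delta(w^k)$, and the theorem follows by induction on $k$. ∎

For the output $y_{T-1}$, sum (5) over $t=0,\dots,m-1$ with weights $\rho^{m-1-t}$. The middle term of (6) becomes $\rho^mr_0-r_m$, and the rate is again $c$.

## 5 Complexity Analysis: Coordinate Steps

We now turn to S2CD [1, Chapter 3], which is due to Konečný, Qu and Richtárik [11]. Keep Assumption 2. In place of Assumption 1, let each $f_i$ be convex and differentiable, with constants $L_{ij}\ge0$ such that

$$
f_i(x+se_j)\le f_i(x)+s\nabla_jf_i(x)+\tfrac12L_{ij}s^2\qquad(x\in\mathbb R^d,\ s\in\mathbb R). \tag{7}
$$

As in [1], $L_{ij}=0$ means that $f_i$ does not depend on coordinate $j$. Let $S_i=\{j:L_{ij}>0\}$ and $\omega_i=|S_i|$, and define

$$
v_j=\sum_i\omega_iL_{ij},\qquad \hat L=\frac1n\sum_jv_j,\qquad p_j=\frac{v_j}{n\hat L},\qquad q_{ij}=\frac{\omega_iL_{ij}}{v_j}.
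$$

Strong convexity gives $v_j\ge n\mu>0$, and hence $\hat L\ge\mu$.

S2CD is Algorithm 1 with $\nu=\mu$ and a different direction. Each inner step draws a pair $(i,j)$ with probability $p_jq_{ij}$ and uses

$$
G_t=\frac1{p_j}\left(g_j+\frac{\nabla_jf_i(y_t)-\nabla_jf_i(w)}{nq_{ij}}\right)e_j .
$$

**Theorem 5 ([1, Theorem 11]).** *If $0<h<1/(2\hat L)$ and $\rho=1-\mu h$, then S2CD satisfies, for all $k\ge0$,*

$$
\mathbb E\,\delta(w^{k+1})\le\left(\frac{\rho^m}{(1-\rho^m)(1-2\hat Lh)}+\frac{2\hat Lh}{1-2\hat Lh}\right)\mathbb E\,\delta(w^k).
$$

*Proof.* Condition on $w=w^k$ and define $r_t$ and $\delta_t$ as before. Put

$$
F_i(x)=f_i(x)+\sum_{j\in S_i}\big(nq_{ij}g_j-\nabla_jf_i(w)\big)x_j,\qquad
N_i(x)=\sum_{j\in S_i}\frac{(\nabla_jF_i(x))^2}{\omega_iL_{ij}} .
$$

The $F_i$ average to $P$, because $\sum_iq_{ij}=1$. Moreover, $G_t=\nabla_jF_i(y_t)\,e_j/(np_jq_{ij})$ and $np_jq_{ij}=\omega_iL_{ij}/\hat L$. Therefore

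$$
\mathbb E[G_t\mid y_t]=\nabla P(y_t),\qquad \mathbb E\big[\|G_t\|^2\mid y_t\big]=\frac{\hat L}n\sum_iN_i(y_t).
$$

Suppose $S_i$ is nonempty. For $u$ supported on $S_i$, the point $x+u$ is the average of the points $x+\omega_iu_je_j$ with $j\in S_i$. Convexity and (7) then give a known weighted smoothness bound (cf. [12]):

$$
F_i(x+u)\le F_i(x)+\langle\nabla F_i(x),u\rangle+\tfrac12\sum_{j\in S_i}\omega_iL_{ij}u_j^2 .
$$

So $F_i$ is $1$-smooth in the variables $\sqrt{\omega_iL_{ij}}\,x_j$, $j\in S_i$. Since $\nabla_jF_i(w)/(\omega_iL_{ij})=ng_j/v_j$, Lemma 3 in these variables reads

$$
N_i(y)+2N_i(w)\le4\,[F_i(y)+F_i(w)-2F_i(z)],\qquad z=\frac12\Big(y+w-\sum_{j=1}^d\frac{ng_j}{v_j}e_j\Big).
$$

The coordinates of $z$ outside $S_i$ do not affect $F_i$. If $S_i$ is empty, both sides of the inequality vanish. Once more $z$ is the same for every $i$, so averaging gives

$$
\mathbb E\|G_t\|^2+2\,\mathbb E\|G_0\|^2\le4\hat L(\delta_t+\delta_0). \tag{8}
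$$

Hence (5) holds with $\hat L$ in place of $L$ and with $c_2=2\hat Lh/(1-2\hat Lh)$. At $t=0$, (8) gives $\mathbb E\|G_0\|^2\le\frac83\hat L\delta_0\le2\delta_0/h$, so the first inequality in (5) yields $r_1\le r_0$. The summation (6) now applies, and $\beta\mu h=1-\rho^m$ gives the stated factor. ∎

## 6 Conclusion

We have proved the convergence theorems for S2GD and S2CD from the definitions, with their original constants. In both methods, the stored gradient aligns the component functions so that one midpoint serves all of them. The second moment bound is then the average of a single convexity inequality.
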